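# Data-Efficient Structured Pruning via an Optimal Restricted Isometry Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Layerwise structured pruning chooses $k$ of $d$ neurons using a small unlabeled sample. Its guarantees hold only on that sample, and they depend on the sparse eigenvalues of the sampled activation matrix. We determine how many samples are needed to preserve these eigenvalues. For bounded, well-conditioned activations, $O(\epsilon^{-2}k\log(ek)\log(ed/k))$ samples preserve the second moment of every combination of $k$ neurons within a factor $1\pm\epsilon$. The greedy pruning guarantee then holds on the whole data distribution.

As a special case, this many random rows of any Fourier or Hadamard matrix have the restricted isometry property. This closes the gap between the upper bound $k\log^2k\log d$ of Haviv and Regev and the lower bound of Błasiok et al. We show that the dependence on $\epsilon$ is also optimal, and that choosing the samples by hand cannot remove the factor $\log k$ in general. The upper bound extends to convolution channels and to low-rank matrices.

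## 1 Introduction

Structured pruning shrinks a trained network by deleting whole neurons or channels. When retraining is not possible, one passes a small calibration sample through the network and fits each pruned layer to the original on that sample. El Halabi, Srinivas and Lacoste-Julien [1] gave this approach a guarantee. They showed that choosing the neurons and refitting the next layer is a weakly submodular problem, which the greedy algorithm approximates.

Their analysis leaves open how much data is needed. It measures error only on the calibration sample. Its approximation factor depends on a ratio of sparse eigenvalues of the sampled activation matrix, which they expect to be positive once the sample is larger than the layer width $d$. One would like the sample size to scale with the number $k$ of neurons kept, and the guarantee to hold on unseen inputs.

Both goals lead to the same question. How many independent copies of a random vector with bounded coordinates preserve the second moments of all its $k$-sparse linear combinations? When the vector is a random row of a Fourier matrix, this is the restricted isometry problem of Candès and Tao [2]. The main bounds at constant accuracy are as follows.

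| Reference | Number of samples |
|---|---|
| Candès and Tao [2] | $O(k\log^6 d)$ |
| Rudelson and Vershynin [3] | $O(k\log^2k\,\log(k\log d)\log d)$ |
| Cheraghchi, Guruswami and Velingker [4] | $O(k\log^3k\log d)$ |
| Bourgain [5] | $O(k\log k\log^2d)$ |
| Haviv and Regev [6] | $O(k\log^2k\log d)$ |
| **This paper** | $O(k\log(ek)\log(ed/k))$ |
| Lower bound for the Walsh matrix, Błasiok et al. [7] | $\Omega(k\log k\log(d/k))$ |

The lower bound of [7] applies when $k$ and $d/k$ exceed a fixed power of $\log d$.

**Our contributions.** We prove an upper bound that matches this lower bound (Theorem 3.1). It holds for every bounded random vector, with any covariance. We deduce that the method of [1] keeps its guarantee on the data distribution with a sample nearly linear in $k$, logarithmic in $d$, and independent of the width of the next layer (Theorem 3.4).

The upper bound also covers dependent image patches and low-rank matrices (Theorem 4.1), and it gives an output error bound for several pruned layers (Corollary 5.1). Finally, we prove a matching lower bound that includes the accuracy. We also construct Hadamard matrices for which every choice of rows needs order $k\log k\log d$ of them (Theorem 6.1).

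**Related work.** The greedy guarantee in [1] builds on Das and Kempe [8]. Lin, Mirrokni and Woodruff [9] give evidence that efficient sparse least squares must depend on conditioning. Coreset methods [10, 11] bound the error of pruning by importance sampling, but do not compete with the best subset.

The best earlier sampling bounds that we know of, for general $k$ and $d$, are those of [6] and their extension to Riesz systems by Brugiapaglia et al. [12]. Approximation theory studies the same problem as universal discretization [13]. Liu [14] treated low-rank matrices. For a single subspace, choosing and weighting the samples removes the logarithmic loss of random sampling [15, 16]. Theorem 6.1 shows that this fails for sparse vectors.

Our proof uses several earlier ideas:

- grouping the samples by magnitude, from [5, 6];
- building covers from online mistake bounds, from Zhang [17];
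- using convexity to save logarithms in chaining, from Talagrand [18], Guédon et al. [19] and van Handel [20];
- measuring a chain by mutual information, from Asadi, Abbe and Verdú [21];
- bounding linear sums with a strongly convex function, from Kakade, Sridharan and Tewari [22].

We add two steps. All magnitudes are charged to a single entropy budget, and a transport argument turns the resulting chain into a martingale.

## 2 Preliminaries

**Notation.** The letter $C$ denotes absolute constants that may change from line to line. Logarithms are natural. We write $\|X\|$, $\|X\|_F$ and $\|X\|_*$ for the operator, Frobenius and nuclear norms.

Fix a network and an input distribution, for example the uniform distribution on the training set. Let $a\in\mathbb R^d$ be the activation vector of a layer on a random input, and let $a_1,\dots,a_n$ be independent copies. Set
$$\Sigma=\mathbb E\,aa^*,\qquad \hat\Sigma=\frac1n\sum_{i=1}^n a_ia_i^*.$$
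Let $\mu_k$ and $\nu_k$ be the minimum and maximum of $x^*\Sigma x$ over unit vectors with at most $k$ nonzero entries. Define $\hat\mu_k,\hat\nu_k$ from $\hat\Sigma$ in the same way.

**Reweighted input change.** Let $W$ be the weight matrix of the next layer, with one row per neuron. Replacing it by $\tilde W$ has error
$$\mathcal E(\tilde W)=\mathbb E\|(W-\tilde W)^\top a\|_2^2 .$$
The value of keeping a set $S$ of neurons is $F(S)=\mathcal E(0)-\min\mathcal E(\tilde W)$, where the minimum is over matrices whose nonzero rows lie in $S$. Let $\hat{\mathcal E}$ and $\hat F$ be the sample versions.

The method of [1] runs $k$ steps of Greedy on $\hat F$. It returns a set $\hat S$ and weights $\hat W$ that minimize $\hat{\mathcal E}$ on that set. By [1, Proposition 3.1 and Eq. (3)],
$$\hat F(\hat S)\ge(1-e^{-\hat\gamma})\max_{|S|\le k}\hat F(S),\qquad \hat\gamma=\hat\mu_{2k}/\hat\nu_{k+1}.\tag{1}$$

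**Standard tools.** The upper bounds use three known results.

**(T1) Transport [23].** Let $Z$ have a density on $\mathbb R^n$. Define $Z_i'$ by applying to $Z_i$ its conditional distribution function given $Z_1,\dots,Z_{i-1}$, and then the Gaussian quantile function. Then $Z_i'$ is standard normal given $Z_1,\dots,Z_{i-1}$, and
$$\mathbb E\|Z-Z'\|_2^2\le2\,\mathrm{KL}\big(\mathrm{law}(Z)\,\|\,N(0,I)\big).$$
This is Talagrand's one-dimensional inequality summed by the chain rule.

**(T2) Pinsker's inequality [24].** A density matrix is a positive semidefinite matrix of trace one. Any two density matrices satisfy $\operatorname{tr}R(\log R-\log R')\ge\frac12\|R-R'\|_*^2$.

**(T3) Symmetrization and concentration [25].** Consider a separable class of functions $h$ with values in $[0,1]$ and $\mathbb Eh\le s$. For independent, identically distributed samples $\xi_i$, let $Z=\sup_h|\frac1n\sum_ih(\xi_i)-\mathbb Eh|$. With independent standard normal $g_i$,
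$$\mathbb EZ\le\frac Cn\,\mathbb E\sup_h\Big|\sum_ig_ih(\xi_i)\Big|.$$
With probability at least $1-\delta$,
$$Z\le2\,\mathbb EZ+C\sqrt{\frac{s\log(1/\delta)}n}+\frac{C\log(1/\delta)}n.$$

## 3 Pruning one layer from a sample

### 3.1 Sparse eigenvalues

Our main theorem makes no assumption on $\Sigma$.

**Theorem 3.1.** *Let $a\in\mathbb C^d$ be a random vector with $\|a\|_\infty\le K$. Let $1\le k\le d$, $\epsilon,\delta\in(0,1)$ and $0<\lambda\le K^2$, and put $\kappa=K^2/\lambda$. Suppose that*
$$n\ge C\,\frac{\kappa k}{\epsilon^2}\Big(\log(e\kappa k)\log\frac{ed}k+\log\frac1\delta\Big).\tag{2}$$
*Then, with probability at least $1-\delta$, every $x\in\mathbb C^d$ satisfies*
$$|x^*(\hat\Sigma-\Sigma)x|\le\epsilon\max\Big\{x^*\Sigma x,\ \lambda\|x\|_2^2,\ \frac\lambda k\|x\|_1^2\Big\}.$$

The proof is in Appendix A.2. If $x$ is $k$-sparse and $\lambda=\mu_k$, the first term in the maximum is the largest. This gives the restricted isometry property.

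**Corollary 3.2.** *Suppose that $\mu_k>0$ and that (2) holds with $\kappa=K^2/\mu_k$. With probability at least $1-\delta$,*
$$(1-\epsilon)\,x^*\Sigma x\le x^*\hat\Sigma x\le(1+\epsilon)\,x^*\Sigma x\qquad\text{for all $k$-sparse }x.$$
*In particular, take any $d\times d$ unitary matrix with entries of size $O(1/\sqrt d)$, and sample*
$$n=O\big(\epsilon^{-2}k\,(\log(ek)\log(ed/k)+\log(1/\delta))\big)$$
*rows uniformly and independently. After scaling by $\sqrt{d/n}$, they have the restricted isometry property of order $k$ with constant $\epsilon$, with probability at least $1-\delta$.*

### 3.2 An inequality for sums of squares

Theorem 3.1 rests on the following inequality.

**Theorem 3.3.** *Let $\mathcal X$ be a compact convex set in a finite-dimensional space, and let $f:\mathcal X\to[-1,1]^n$ be affine. Let $\Phi:\mathcal X\to[0,\infty)$ be continuous. Assume that for all $x,x'\in\mathcal X$ and $\alpha\in[0,1]$,*
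$$\Phi(\alpha x+(1-\alpha)x')\le\alpha\Phi(x)+(1-\alpha)\Phi(x')-\frac{\alpha(1-\alpha)}2\|f(x)-f(x')\|_\infty^2.\tag{3}$$
*Let $D\ge1$ and $0<\sigma\le1$. Let $T\subseteq\mathcal X$ be a nonempty set on which $\Phi\le D$ and $\|f\|_2^2\le\sigma^2n$. Then, for $g\sim N(0,I_n)$,*
$$\mathbb E\sup_{x\in T}\sum_{i=1}^ng_if_i(x)^2\le C\sigma\sqrt{nD\log(e/\sigma)}.$$

In the application, $\Phi$ is a relative entropy, $D\approx\log(ed/k)$ and $\sigma^2\approx1/k$. The entries of $f(x)$ then have about $\log k$ relevant magnitudes. Approximating $x$ afresh for each magnitude spends the budget $D$ each time, which costs a factor $\log k$.

We instead refine a single approximation. Each correction of size $\rho$ raises its potential $\Phi$ by at least $\rho^2/2$, and the potential never exceeds $D$. All magnitudes therefore share one budget. The full proof is in Appendix A.1.

### 3.3 Greedy selection and reweighting

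We now transfer guarantee (1) from the sample to the distribution. No condition is placed on $W$.

**Theorem 3.4.** *Suppose that $\|a\|_\infty\le K$, $2k\le d$ and $\mu_{2k}>0$. Put $\kappa=K^2/\mu_{2k}$ and $\gamma=\mu_{2k}/\nu_{k+1}$. Let $\epsilon,\delta\in(0,1)$ and*
$$n\ge C\,\frac{\kappa k}{\epsilon^2}\Big(\log(e\kappa k)+\frac1\delta\Big)\log\frac{ed}k.$$
*With probability at least $1-\delta$, the following hold:*

1. *$\hat\gamma\ge(1-\epsilon)\gamma$.*
2. *$|\hat F(S)-F(S)|\le\epsilon\,\mathcal E(0)$ for every $|S|\le k$.*
3. *The weights computed from the sample satisfy*
$$\mathcal E(0)-\mathcal E(\hat W)\ge(1-e^{-\gamma})\max_{|S|\le k}F(S)-\epsilon\,\mathcal E(0).$$

Corollary 3.2 controls the quadratic part of the objective, and a separate estimate controls the linear part (see Appendix A.3). Thus the sample gives nearly the guarantee that (1) would give with unlimited data.

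## 4 Pruning channels and other regular regions

In a convolution layer, one image contributes many patches, and overlapping patches are dependent. The next theorem allows arbitrary dependence within a sample. It also replaces sparse vectors by low-rank matrices.

**Theorem 4.1.** *Let $(M^1,\dots,M^p)$ be a random tuple of complex $d\times d$ matrices with $\|M^j\|\le K$. Put*
$$Q(X)=\mathbb E\,\frac1p\sum_{j=1}^p\big|\operatorname{tr}\big((M^j)^*X\big)\big|^2,$$
*and let $\hat Q$ be the corresponding average over $n$ independent tuples. Take $k,\epsilon,\delta,\lambda,\kappa$ as in Theorem 3.1, and assume (2). With probability at least $1-\delta$, every $X$ satisfies*
$$|\hat Q(X)-Q(X)|\le\epsilon\max\Big\{Q(X),\ \lambda\|X\|_F^2,\ \frac\lambda k\|X\|_*^2\Big\}.$$

Theorem 3.1 is the case of diagonal matrices and $p=1$.

**Channels.** Suppose that each channel occupies $q$ coordinates of a patch, and average all second moments over patches. Proposition 4.1 of [1] gives (1) for the selection of $k$ channels, with $\hat\gamma=\hat\mu_{2kq}/\hat\nu_{(k+1)q}$. Theorem 3.4 then holds for channels with $\gamma=\mu_{2kq}/\nu_{(k+1)q}$ and with $kq$ in place of $k$ in its hypotheses (Appendix A.3). Here $n$ counts images.

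**Low-rank matrices.** If $X$ has rank at most $k$, then $\|X\|_*^2\le k\|X\|_F^2$. For a uniformly random Pauli matrix, $K=1$ and $Q(X)=\|X\|_F^2/d$. Taking $\lambda=1/d$ shows that $O(kd\log d\,\log(ed/k))$ Pauli measurements have the rank-$k$ restricted isometry property at constant accuracy. Liu's bound [14] is $O(kd\log^6d)$.

## 5 Pruning multiple layers

Suppose that $L$ fully connected layers are pruned in order, by any method, with a fresh batch of $n$ inputs for each layer. Let $d_\ell$ be the width of layer $\ell$, and let $K_\ell$ bound its activations after the earlier layers have been pruned.

Let $\hat{\mathcal E}_\ell$ be the input change measured on its batch, and let $\Delta^\ell_m$ be the change in column $m$ of its outgoing weights. As in [1], let $H_\ell$ be the unpruned map from the input of the next layer to the network output. The following bound needs no eigenvalue assumption.

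**Corollary 5.1.** *With probability at least $1-\delta$, the original and pruned outputs $y,\hat y$ on a fresh input satisfy*
$$\big(\mathbb E\|y-\hat y\|_2^2\big)^{1/2}\le\sum_{\ell=1}^L\|H_\ell\|_{\rm Lip}\Big(2\hat{\mathcal E}_\ell+\lambda_\ell\sum_m\|\Delta_m^\ell\|_1^2\Big)^{1/2},$$
*where $\lambda_\ell=CK_\ell^2\big(\log(en)\log(ed_\ell)+\log(L/\delta)\big)/n$.*

*Proof.* Condition on the batches before layer $\ell$. If $\lambda_\ell\le K_\ell^2$, apply Theorem 3.1 with $k=1$, $\epsilon=1/2$ and $\lambda=\lambda_\ell$. With probability at least $1-\delta/L$, it gives
$$x^\top\Sigma x\le2x^\top\hat\Sigma x+\lambda_\ell\|x\|_1^2\qquad\text{for all }x.$$
If $\lambda_\ell>K_\ell^2$, this inequality is immediate. Summing it over $x=\Delta_m^\ell$ bounds the mean squared input change at layer $\ell$. The Lipschitz property, the triangle inequality in $L_2$ and a union bound finish the proof. ∎

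## 6 Tightness of the sample size

For a Hadamard matrix, let $a$ be a uniformly random row. Then $K=1$ and $\Sigma=I$.

**Theorem 6.1.** *Let $s\ge1$ and $b\ge\max\{4s,16\}$ be integers, and let $k=2^s$.*

1. *Take the Walsh matrix of order $d=2^b$, and let $0<\epsilon\le1/2$. If $n\le ksb/(200\epsilon^2)$, then $\hat\mu_k\le1-2\epsilon$ with probability at least $1/6$.*
2. *There is a Hadamard matrix of order $d=4^b$ in which every set of at most $ksb/50$ rows has a nonzero $k$-sparse vector in its kernel.*

Both parts build on the subspace construction of [7] and are proved in Appendix A.4. Part 1 shows that Corollary 3.2 is jointly optimal in $k$, $d$ and $\epsilon$ in this range.

Part 2 applies however the calibration inputs are selected or weighted. With fewer inputs, the eigenvalue ratio in (1) is zero. If $W$ is the kernel vector, the layer can be pruned to $k$ neurons without loss, yet $\hat F$ vanishes identically.

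These lower bounds concern the uniform estimate and the eigenvalue ratio. They do not exclude a different pruning method that uses fewer samples for a fixed $W$.

## 7 Conclusion

We determined the worst-case number of samples needed to preserve sparse combinations of bounded features. This gives the optimal restricted isometry bound for subsampled bounded orthonormal systems, and it extends the guarantee of greedy structured pruning to unseen inputs. Particular systems may need fewer samples. Our results do not decide whether $O(k\log d)$ random rows suffice for the Fourier matrix of prime order.

## A Missing proofs

### A.1 Sums of squares: proof of Theorem 3.3

We first record a consequence of (3). Let $\psi$ be affine, and let $q$ minimize $\Phi-\psi$ on a compact convex set $\mathcal C\subseteq\mathcal X$. Applying (3) with $x'=q$ and letting $\alpha\to0$ gives
$$(\Phi-\psi)(x)\ge(\Phi-\psi)(q)+\tfrac12\|f(x)-f(q)\|_\infty^2\qquad(x\in\mathcal C).\tag{4}$$

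By monotone convergence we may assume that $T$ is finite. Let $x=x(g)\in T$ attain the supremum, and put $t=f(x)$. We must bound $\mathbb E\sum_ig_it_i^2$. For $j\ge0$, define
$$\rho_j=2^{-j},\qquad\theta_j=\sigma^2\rho_j^4,\qquad L_j=\log(4/\theta_j).$$

**Step 1: one description for all scales.** We describe $t$ by a random string. Maintain a compact convex set $\mathcal C$, initially $\mathcal X$, and a minimizer $q$ of $\Phi$ on $\mathcal C$, chosen by a fixed rule. In stage $j=1,2,\dots$, repeat the following.

1. Compute $B=\{i:|t_i-f_i(q)|>\rho_j\}$.
2. If $|B|\le\theta_jn$, write the symbol *stop*, set $t^j=f(q)$ and $B_j=B$, and end the stage.
3. Otherwise choose $i\in B$ uniformly at random, let $\tau$ be the sign of $t_i-f_i(q)$, and write $(i,\tau)$. Intersect $\mathcal C$ with $\{z:\tau(f_i(z)-f_i(q))\ge\rho_j\}$ and recompute $q$.

The point $x$ always stays in $\mathcal C$, so $0\le\Phi(q)\le D$. By (4), each update in stage $j$ raises $\Phi(q)$ by at least $\rho_j^2/2$. If stage $j$ makes $u_j$ updates, then
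$$\sum_{j\ge1}u_j\rho_j^2\le2D.\tag{5}$$

Let $\Pi_j$ be the string written through the end of stage $j$. It takes finitely many values, and it determines $\Pi_1,\dots,\Pi_j$ and $t^1,\dots,t^j$. Let $I_j$ be the mutual information between $g$ and $\Pi_j$.

To bound $I_j$, use a reference string with independent symbols, ended at its $j$th *stop*. Each symbol is *stop* with probability $1/2$, and is any given pair with probability $1/(4n)$. Given $g$, an update in stage $h$ contributes a factor at most $4/\theta_h$ to the likelihood ratio, and a *stop* contributes a factor $2$.

Mutual information is at most the expected log-likelihood ratio against any fixed reference. Hence $I_j\le L_j\sum_{h\le j}(\mathbb Eu_h+1)$. By (5),
$$\sum_{j\ge1}\frac{\rho_j^2I_j}{L_j}\le\frac43\sum_{h\ge1}\rho_h^2(\mathbb Eu_h+1)\le4D.\tag{6}$$

**Step 2: grouping by magnitude.** Let $P_l$ be the set of indices $i$ for which $l$ is the first stage with $|t_i^l|>2\rho_l$. These sets are disjoint, and $\Pi_l$ determines $P_l$. An index in $P_l\setminus B_l$ has $|t_i|>\rho_l$, so
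$$|P_l|\le N_l:=|\{i:|t_i|>\rho_l\}|+\sigma^2n.$$
We claim that
$$\Lambda:=\sum_{l\ge1}L_l\rho_l^2\,\mathbb EN_l\le C\sigma^2n\log(e/\sigma).\tag{7}$$
For the terms with $\rho_l\ge\sigma$, use $L_l\le\log(4/\sigma^6)$ and
$$\sum_l\rho_l^2N_l\le\tfrac43\|t\|_2^2+\tfrac13\sigma^2n\le2\sigma^2n.$$
For the terms with $\rho_l<\sigma$, use $N_l\le2n$ and $L_l\le\log(4/\rho_l^6)$, and sum the geometrically decreasing series. This proves (7).

Let $s^j$ equal $t^j$ on $P_1\cup\dots\cup P_j$ and zero elsewhere. Put $s^0=0$, $B_0=\emptyset$ and $e^j=t-s^j$. Then $|e_i^j|\le2$ for all $i$.

For $i\notin B_j$ we have $|e_i^j|\le3\rho_j$, because either $s_i^j=t_i^j$, or $s_i^j=0$ and $|t_i^j|\le2\rho_j$. (For $j=0$ the bound is immediate.) Since $|B_j|\le\sigma^2\rho_j^4n$, it follows that
$$\sum_{i\in P_l}|e_i^j|^p\le C\rho_j^pN_l\qquad(p\in\{2,4\}).$$

Define, coordinatewise,
$$c^j=s^j-s^{j-1}=e^{j-1}-e^j,\qquad z^j=(e^{j-1})^2-(e^j)^2=c^j\,(2t-s^{j-1}-s^j).$$
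Both vectors vanish outside $P_1\cup\dots\cup P_j$. The previous bound gives
$$\sum_{i\in P_l}(c_i^j)^2\le C\rho_j^2N_l,\qquad\sum_{i\in P_l}(z_i^j)^2\le C\rho_j^4N_l.\tag{8}$$
For every $J$, telescoping yields
$$\sum_ig_it_i^2=\sum_{r=0}^{J-1}X_r+\sum_ig_i(e_i^J)^2,\qquad X_r=\sum_{l=1}^{J-r}\sum_{i\in P_l}g_iz_i^{l+r}.$$
The remainder has expectation tending to zero as $J\to\infty$, because $\sum_i(e_i^J)^4\le C\rho_J^4n$. By (7), it therefore suffices to prove
$$\mathbb EX_r\le C\,2^{-r}\sqrt{(r+1)D\Lambda}.\tag{9}$$

**Step 3: replacing the Gaussians.** Fix $r$. Let $\mathcal G_l$ be generated by $\Pi_{l+r}$ and the coordinates of $g$ in $P_1\cup\dots\cup P_{l-1}$. These $\sigma$-fields increase with $l$.

For each $l$, condition on $\Pi_{l+r}$. This fixes $P_1,\dots,P_l$, and the conditional law of $g$ has a density. List the coordinates in the order $P_1,\dots,P_l$, followed by the rest, and apply (T1). Keep only the outputs indexed by $P_l$, and call them $g_i'$. Since the sets $P_l$ are disjoint, each $g_i'$ is defined at most once.

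The variables $(g_i')_{i\in P_l}$ have three properties:

- Given $\mathcal G_l$, they are independent standard normals.
- They are $\mathcal G_{l+1}$-measurable.
- They satisfy $\mathbb E\sum_{i\in P_l}(g_i-g_i')^2\le2I_{l+r}$.

The last property holds because $I_{l+r}$ is the average divergence of the conditional law of $g$ from $N(0,I)$.

Let $X_r'$ be $X_r$ with $g'$ in place of $g$. Using Cauchy–Schwarz twice, together with (8) and (6),
$$\begin{aligned}
\mathbb E(X_r-X_r')&\le C\sum_l\sqrt{I_{l+r}}\;\rho_{l+r}^2\sqrt{\mathbb EN_l}\\
&\le C\Big(\sum_j\frac{\rho_j^2I_j}{L_j}\Big)^{1/2}\Big(\sum_lL_{l+r}\,\rho_{l+r}^2\,\mathbb EN_l\Big)^{1/2}\\
&\le C\,2^{-r}\sqrt{(r+1)D\Lambda}.
\end{aligned}\tag{10}$$
The last line uses $L_{l+r}\le(r+1)L_l$.

**Step 4: the martingale term.** Put $b_i=g_i'c_i^{l+r}$ for $i\in P_l$ with $l\le J-r$, and $b_i=0$ otherwise. The vectors $c^{l+r}$, $s^{l+r-1}$ and $s^{l+r}$ are $\mathcal G_l$-measurable. The terms of $X_r'$ that do not involve $t$ therefore have mean zero, and
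$$\mathbb EX_r'=2\,\mathbb E\langle b,t\rangle.$$

For $\beta\in\mathbb R^n$, define $\Psi(\beta)=\max_{z\in\mathcal X}\{\langle\beta,f(z)\rangle-\Phi(z)\}$, and let $q_\beta$ be a maximizer. Then $\Psi(0)\le0$. By (4), for the $i$th coordinate vector $\mathbf 1_i$ and any real $v$,
$$\Psi(\beta+v\mathbf 1_i)\le\Psi(\beta)+vf_i(q_\beta)+v^2/2.$$
So adding a centered Gaussian of variance $w$ to one coordinate raises $\Psi$ by at most $w/2$ in expectation.

Fix $\alpha>0$, and build $\alpha b$ in the order $P_1,P_2,\dots$. Given $\mathcal G_l$, the earlier blocks are fixed, and the entries of block $l$ are independent centered Gaussians. Hence, by (8),
$$\mathbb E\Psi(\alpha b)\le\frac{\alpha^2V}2,\qquad V:=\mathbb E\sum_l\sum_{i\in P_l}(c_i^{l+r})^2\le C4^{-r}\Lambda.$$
Also $\alpha\langle b,t\rangle\le\Psi(\alpha b)+\Phi(x)\le\Psi(\alpha b)+D$. Optimizing over $\alpha$ gives $\mathbb E\langle b,t\rangle\le\sqrt{2DV}$. Together with (10), this proves (9) and the theorem. ∎

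### A.2 Sampling bound: proof of Theorems 3.1 and 4.1

It suffices to prove Theorem 4.1. Put $s=1/(\kappa k)$ and
$$\mathcal T=\{X:\|X\|_F\le1,\ \|X\|_*\le\sqrt k,\ Q(X)\le\lambda\},\qquad Z=\sup_{X\in\mathcal T}\frac{|\hat Q(X)-Q(X)|}{K^2k}.$$
By homogeneity, we need $Z\le\epsilon s$. The functions being averaged in $Z$ take values in $[0,1]$ and have means at most $s$. By the tail bound in (T3) and condition (2), it is enough to show $\mathbb EZ\le\epsilon s/4$.

Replace each tuple by one of its entries, chosen uniformly and independently. By Jensen's inequality this can only increase $\mathbb EZ$. We may thus assume $p=1$, with samples $M_1,\dots,M_n$.

**The potential.** Let $\mathcal X$ be the set of $2d\times2d$ density matrices, and define
$$\Phi(R)=\log(2d)+\operatorname{tr}R\log R,\qquad f_i(R)=\frac1K\operatorname{tr}\left[R\begin{pmatrix}0&M_i\\M_i^*&0\end{pmatrix}\right].$$
Then $\Phi\ge0$, $|f_i|\le1$ and $\|f(R)-f(R')\|_\infty\le\|R-R'\|_*$. For $\bar R=\alpha R+(1-\alpha)R'$, (T2) gives
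$$\begin{aligned}
\alpha\Phi(R)+(1-\alpha)\Phi(R')-\Phi(\bar R)&=\alpha\operatorname{tr}R(\log R-\log\bar R)+(1-\alpha)\operatorname{tr}R'(\log R'-\log\bar R)\\
&\ge\frac{\alpha(1-\alpha)}2\|R-R'\|_*^2.
\end{aligned}$$
Thus (3) holds.

**The embedding.** For $X\in\mathcal T$ with singular value decomposition $X=U\Gamma V^*$, set
$$Y=\frac1{2\sqrt k}\begin{pmatrix}U\\V\end{pmatrix}\Gamma\begin{pmatrix}U\\V\end{pmatrix}^{*},\qquad R_X=Y+\frac{1-\operatorname{tr}Y}{2d}\,I.$$
The nonzero eigenvalues of $Y$ are those of $\Gamma/\sqrt k$. Hence $\operatorname{tr}Y\le1$, so $R_X\in\mathcal X$, and $\operatorname{tr}R_X^2\le2/k+1/d$. Direct computation gives
$$f_i(R_X)=\frac{\operatorname{Re}\operatorname{tr}(M_i^*X)}{K\sqrt k}.$$
Jensen's inequality, applied to the eigenvalues of $R_X$, gives
$$\Phi(R_X)\le\log(2d\operatorname{tr}R_X^2)\le\log(6d/k)=:D.$$

**The expectation.** Condition on the samples, and put $\sigma^2=\min\{1,s+Z\}\ge s$. Then $\|f(R_X)\|_2^2\le\sigma^2n$ for all $X\in\mathcal T$, so Theorem 3.3 applies. Multiplying each $M_i$ by $\sqrt{-1}$ gives the same bound for the imaginary parts.

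Since $0\in\mathcal T$ and $g$ is symmetric, taking absolute values inside the supremum costs at most a factor two. Symmetrization and Jensen's inequality now give
$$\mathbb EZ\le C\sqrt{(s+\mathbb EZ)\,\beta},\qquad\beta=\frac{D\log(e/s)}n.$$
Therefore $\mathbb EZ\le C(\sqrt{s\beta}+\beta)$. This is at most $\epsilon s/4$ when the constant in (2) is large enough. ∎

### A.3 Greedy guarantee: proof of Theorem 3.4 and its extension to channels

Put $\eta=\epsilon/40$, $y=W^\top a$ and $y_i=W^\top a_i$. By Corollary 3.2, with probability at least $1-\delta/2$, the second moments of all $2k$-sparse combinations are preserved within a factor $1\pm\eta$. On this event $\hat\gamma\ge(1-2\eta)\gamma$, which proves claim 1.

If $\mathcal E(0)=0$, then $y=0$ almost surely. On the same event $\hat W=0$, and the other claims are immediate. Otherwise, scale $W$ so that $\mathcal E(0)=\mathbb E\|y\|_2^2=1$.

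**The linear part.** Let $\Delta=\frac1n\sum_ia_iy_i^\top-\mathbb E\,ay^\top$, and let $\Delta_S$ consist of its rows in $S$. With independent random signs $\omega_i$, put $Z_j=\sum_i\omega_ia_{ij}y_i$. Symmetrization gives
$$\mathbb E\max_{|S|=k}\|\Delta_S\|_F^2\le\frac4{n^2}\,\mathbb E\max_{|S|=k}\sum_{j\in S}\|Z_j\|_2^2.$$

Condition on the sample and put $v=K^2\sum_i\|y_i\|_2^2$. We may assume $v>0$. The matrix $\Gamma_j=\sum_ia_{ij}^2y_iy_i^\top$ has trace at most $v$. With a standard Gaussian vector $g$,
$$\mathbb E_\omega e^{\|Z_j\|_2^2/(4v)}=\mathbb E_g\mathbb E_\omega e^{\langle g,Z_j\rangle/\sqrt{2v}}\le\det\Big(I-\frac{\Gamma_j}{2v}\Big)^{-1/2}\le2.$$
For $|S|=k$, Jensen's inequality gives
$$\frac1k\sum_{j\in S}\frac{\|Z_j\|_2^2}{4v}\le\log\Big(\frac1k\sum_{j=1}^de^{\|Z_j\|_2^2/(4v)}\Big).$$
Taking expectations and using $\mathbb Ev=K^2n$, we obtain
$$\mathbb E\max_{|S|=k}\|\Delta_S\|_F^2\le\frac{16K^2k\log(2d/k)}n.$$
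By Markov's inequality, this maximum is at most $\eta^2\mu_{2k}$ with probability at least $1-\delta/2$.

**Combining the two parts.** Assume that both events hold. For a matrix $V$ with at most $k$ nonzero rows, put
$$Q(V)=\operatorname{tr}V^\top\Sigma V,\qquad G(V)=\mathcal E(0)-\mathcal E(V)=2\langle V,\mathbb E\,ay^\top\rangle-Q(V).$$
Let $\hat G$ be the sample version of $G$. Since $Q(V)\ge\mu_{2k}\|V\|_F^2$,
$$|\hat G(V)-G(V)|\le2\eta\sqrt{Q(V)}+\eta\,Q(V).$$
Cauchy–Schwarz gives $G(V)\le2\sqrt{Q(V)}-Q(V)$. So if $G(V)\ge0$ or $\hat G(V)\ge0$, then $Q(V)\le9$ and $|\hat G(V)-G(V)|\le15\eta$.

This applies to the maximizers of $G$ and of $\hat G$ on every support. Hence $|\hat F(S)-F(S)|\le15\eta$ for $|S|\le k$, which proves claim 2. Finally, (1) and the bounds $\gamma\le1$ and $F\le1$ give
$$G(\hat W)\ge\hat F(\hat S)-15\eta\ge(1-e^{-\gamma})\max_{|S|\le k}F(S)-32\eta.$$
This proves claim 3.

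**Channels.** A set of $k$ channels is a set of $kq$ coordinates. Theorem 4.1 gives the quadratic estimate at sparsity $2kq$. The matrix $\Delta$ is the conditional expectation of its version with one random patch per image, so Jensen's inequality preserves the bound on the linear part. The rest of the proof is unchanged. ∎

### A.4 Lower bounds: proof of Theorem 6.1

Write $\chi_\xi(u)=(-1)^{\xi\cdot u}$ for $\xi,u\in\mathbb F_2^b$, and let $P$ be the uniform distribution of $u$. The rows of the Walsh matrix are $a(u)=(\chi_\xi(u))_\xi$. For a subspace $U$ of dimension $s$, the vector $x_U=\mathbf 1_U/\sqrt k$ is a $k$-sparse unit vector, and
$$\langle a(u),x_U\rangle^2=k\,\mathbf 1_{U^\perp}(u).$$

Fix $0<\eta\le1$, and suppose that $n\eta^2\le ksb/50$. Let $P_U$ have density
$$1-\frac{\eta}{k-1}\sum_{\xi\in U\setminus\{0\}}\chi_\xi$$
with respect to $P$. Then $P_U(U^\perp)=(1-\eta)/k$. Let $\bar P$ be the average of $P_U^{\otimes n}$ over uniformly random $U$. We show that $\bar P$ is close to $P^{\otimes n}$.

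Take independent uniform $U,U'$, and put $R=\dim(U\cap U')$. Orthogonality of characters gives
$$1+\chi^2(\bar P\,\|\,P^{\otimes n})=\mathbb E\Big(1+\eta^2\frac{2^R-1}{(k-1)^2}\Big)^n.$$
The space $U$ has at most $k^r$ subspaces of dimension $r$, and each lies in $U'$ with probability at most $(k/2^b)^r$. Thus $\Pr(R\ge r)\le2^{-rb/2}$. For $1\le r\le s$ we have $s2^{r-s}\le r$, so
$$n\eta^2\frac{2^r-1}{(k-1)^2}\le\frac4{50}\,sb\,2^{r-s}\le0.08\,rb.$$
Since $b\ge16$,
$$\chi^2(\bar P\,\|\,P^{\otimes n})\le\sum_{r\ge1}2^{-rb/2}e^{0.08rb}\le\sum_{r\ge1}e^{-rb/4}<0.02.$$
The total variation distance between $\bar P$ and $P^{\otimes n}$ is therefore less than $0.08$.

**Part 1.** Take $\eta=2\epsilon$. A binomial variable with success probability below $1/2$ is at most its mean with probability at least $1/4$. For $n\ge2$ this is the theorem of [26] applied to the number of failures, and for $n=1$ it is immediate.

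Hence, under $\bar P$, with probability at least $1/4$ some $U^\perp$ contains at most $n(1-2\epsilon)/k$ samples. This event implies $\hat\mu_k\le1-2\epsilon$. Its probability under $P^{\otimes n}$ is at least $1/4-0.08>1/6$.

**Part 2.** Take $\eta=1$ and $n=\lfloor ksb/50\rfloor$. Under $\bar P$, the sample always misses some $U^\perp$. Under $P^{\otimes n}$, it does so with probability at least $0.92$.

Since $n\le b^22^{b/4}/200$, the sample has a repeated point with probability at most $n^2/2^{b+1}<0.01$. A uniformly random $n$-element subset of $\mathbb F_2^b$ therefore misses some $U^\perp$ with probability at least $1/2$.

Choose independent uniform permutations $\pi_\zeta$ of $\mathbb F_2^b$, one for each $\zeta\in\mathbb F_2^b$. Define a matrix with rows $(u,v)$ and columns $(\xi,\zeta)$ by
$$H_{(u,v),(\xi,\zeta)}=\chi_\zeta(v)\,\chi_\xi(\pi_\zeta(u)).$$
Columns with different $\zeta$ are orthogonal by summing over $v$. Distinct columns with the same $\zeta$ are orthogonal by summing over $u$. So $H$ is a Hadamard matrix of order $4^b$.

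Fix an $n$-element set $T\subseteq\mathbb F_2^b$. The probability that $\pi_\zeta(T)$ meets every $U^\perp$ for every $\zeta$ is at most $2^{-2^b}$. There are fewer than $2^{2^b}$ such sets $T$. We can therefore fix the permutations so that every $T$ has a pair $(\zeta,U)$ with $\pi_\zeta(T)\cap U^\perp=\emptyset$.

Given at most $n$ rows of $H$, choose $T$ containing their $u$-coordinates, and take the corresponding pair $(\zeta,U)$. The indicator vector of $U\times\{\zeta\}$ is $k$-sparse and lies in the kernel of those rows. ∎
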